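# Fewer Passes Than Dimensions: Minimizing Convex Empirical Risks in $d^{2/3}$ Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods minimize a well-conditioned empirical risk in a few passes over the data. Without smoothness or conditioning, the best published guarantee comes from cutting-plane methods, which take about $d$ passes in dimension $d$. We show that $\tilde O(d^{2/3})$ passes suffice for arbitrary convex losses, for every sample size $n\ge d$, with polylogarithmic dependence on the accuracy. The bound also holds when the losses are evaluated only up to a fixed relative error, and for such oracles we prove a matching lower bound. The main tool is an amortized form of Grünbaum's theorem that holds for arbitrary distributions.

## 1. Introduction

How often must a learner look at each training example? Daneshmand, Lucchi and Hofmann (2016) argued that two passes reach statistical accuracy when SAGA is run on a growing sample. Their analysis needs smooth losses and a condition number $\kappa$ that is small compared with the sample size. We ask how much of the benefit of visiting examples one at a time remains when the losses are merely convex.

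### 1.1 Empirical Risk Minimization

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $f_1,\dots,f_n:\mathbb B\to[0,1]$ be convex and $1$-Lipschitz. We write

$$\mathcal R(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad \mathcal R^*=\min_{w\in\mathbb B}\mathcal R(w).$$

The accuracy $\epsilon$ enters our upper bound only through logarithms, so this normalization is unimportant. The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides powers of $\log(nd/\epsilon)$.

### 1.2 Exact and Approximate Oracles

Fix $\gamma\in[0,1]$. Given $(i,w)$, a *$\gamma$-oracle* returns an affine function $\ell$ with

$$\ell\le f_i\ \text{ on }\mathbb B,\qquad \ell(w)\ge f_i(w)/(1+\gamma).$$

The losses are fixed in advance, but the choice among legal answers may depend on earlier queries. We call $n$ queries a *pass*.

For $\gamma=0$ this is the usual oracle, which returns a value and a subgradient. Positive $\gamma$ arises when a loss is a maximum that is computed approximately, as in structured prediction (Finley and Joachims, 2008).

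### 1.3 Contributions

**Theorem 1.** *Let $n\ge d$, $\gamma\in[0,1]$ and $\epsilon\in(0,1/2)$. There is a randomized algorithm that makes*

$$O\big(n\,d^{2/3}\log^{11}(nd/\epsilon)\big)$$

*calls to any $\gamma$-oracle and, with probability at least $2/3$, returns $\hat w\in\mathbb B$ with*

$$\mathcal R(\hat w)\le(1+\gamma)^2\,\mathcal R^*+\epsilon.\tag{1}$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge d\ge2$ and $\epsilon\le1/(30nd)$, and suppose that*

$$T=\Big\lfloor c\max\big\{(\gamma d/\log^2n)^{2/3},\ (d/\log n)^{1/2}\big\}\Big\rfloor\ge1 .$$

*Every randomized algorithm that achieves (1) with probability $2/3$, for all losses and all $\gamma$-oracles, needs more than $nT/200$ queries.*

For each fixed $\gamma>0$, the complexity of high-accuracy risk minimization is therefore $\tilde\Theta(nd^{2/3})$ throughout the range $n\ge d$. For exact oracles, Theorem 1 improves on cutting planes by a factor of about $d^{1/3}$, and our bounds leave the exponent between $1/2$ and $2/3$.

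These results concern oracle calls. Our algorithm is obtained from the minimax theorem, and we make no claim about its arithmetic cost.

## 2. Related Work

SAGA (Defazio et al., 2014) and its accelerated relatives (Allen-Zhu, 2017) converge at rates governed by $\kappa$. Woodworth and Srebro (2016) proved the accelerated rates optimal when the dimension is sufficiently large.

In fixed dimension, cutting-plane methods need $\tilde O(d)$ subgradients of $\mathcal R$, each of which costs a pass (Nemirovski and Yudin, 1983; Vaidya, 1996; Lee et al., 2015). The closest earlier work is that of Dong et al. (2022). They use $\tilde O(\sum_i d_i)$ queries when $f_i$ depends on $d_i$ coordinates, and they note that this gives no gain for dense losses. Theorem 1 addresses the dense case.

| Method | Passes, up to logarithms | Losses |
|---|---|---|
| SAGA | $1+\kappa/n$ | smooth, strongly convex |
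| Accelerated variance reduction | $1+\sqrt{\kappa/n}$ | smooth, strongly convex |
| Cutting planes; Dong et al. (dense case) | $d$ | convex |
| Theorem 1 | $d^{2/3}$ | convex |

Several of our ingredients are borrowed.

- Passing to a prior is Yao's principle (1977). Combining it with an information potential follows Russo and Van Roy (2016) and Bubeck et al. (2015).
- Our normalization of the posterior is due to Lewis (1978), and the martingale inequality we use is due to Burkholder (1973).
- Giving extra attention to constraints that are often violated is in the spirit of Clarkson (1995).
- The exponent $2/3$ arises from the same balance as in acceleration with a ball oracle (Carmon et al., 2020).
- The lower bound combines chains of hidden directions (Nemirovski, 1994; Woodworth and Srebro, 2016) with the idea of a wall function (Bubeck et al., 2019).

## 3. Methodology

### 3.1 Setting and Assumptions

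We first solve a feasibility problem, which we call the *cut game*. An instance consists of closed convex sets $K_1,\dots,K_n\subseteq\mathbb R^d$, a hidden ball $x^*+\rho\mathbb B\subseteq\mathbb B$ of known radius $\rho$, and an oracle. On a query $(i,x)$ the oracle gives one of two answers.

- It *accepts*. This is allowed only if $x\in K_i$.
- It *cuts*, by returning a unit vector $g$ with $g\cdot(y-x)\le0$ for all $y$ in the hidden ball.

The oracle may cut even when $x\in K_i$, and its answer may depend on the history. If it is randomized, we condition on its randomness. Separation oracles for sets that contain the hidden ball are a special case. Put $\Lambda=\log(4nd/\rho)$.

**Theorem 3.** *There is a randomized algorithm for the cut game that makes $O\big(d^{2/3}(n\Lambda^3+d\Lambda^9)\big)$ queries. With probability at least $2/3$, it returns a point within distance $\rho$ of every $K_i$.*

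We begin by reducing to the case of a known prior. Let $\delta=\rho/20$. Round every query and the output to a fixed finite $\delta$-net of $2\mathbb B$, and round every cut to a finite $\delta$-net of the unit sphere.

For a given query budget there are now finitely many deterministic algorithms. An instance matters only through its table of rounded answers and its set of correct rounded outputs, so there are also finitely many types of instance. Fix one representative of each type. By the minimax theorem, it suffices to achieve success probability $2/3$ under every finitely supported prior on instances, with a budget that does not depend on the prior.

Fix such a prior. Let $X$ be $x^*$ plus an independent uniform point of $(\rho/4)\mathbb B$. Then $X\in\mathbb B$, and every posterior law of $X$ has a density. For an unrounded query $x\in2\mathbb B$ and a rounded cut $g$,

$$\text{accept}\ \Rightarrow\ x\in K_i+\delta\mathbb B,\qquad \text{cut}\ \Rightarrow\ g\cdot(X-x)\le-\rho+\tfrac\rho4+4\delta\le-\tfrac\rho2 .\tag{2}$$

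### 3.2 Cutting Near the Posterior Mean

A cut through the mean of a log-concave measure removes a constant fraction of its mass (Grünbaum, 1960). A posterior need not be log-concave, and a cut through its mean may remove very little. We show that the total number of such cuts is nevertheless nearly linear in $d$.

For a law $\mu$ with mean $c$, define its *core*

$$\mathcal C(\mu)=\Big\{c+\tfrac14\,\mathbf E_\mu[(X-c)\varphi(X)]\ :\ |\varphi|\le1\Big\}.$$

**Theorem 4.** *Let $X$ be a random point of $\mathbb B$, let $\mu_t$ be its conditional law along a filtration $(\mathcal F_t)$, and let $0<\beta\le1/2$. Call step $t$ a central cut if $\mathcal F_t$ determines a unit vector $g$ and a point $p\in\mathcal C(\mu_{t-1})$ such that $g\cdot(X-p)\le-\beta$ holds $\mu_t$-almost surely. The expected number of central cuts is $O(d\log^6(2d/\beta))$.*

The idea is to observe $X$ at many resolutions. A cut that removes only a $1/m$ fraction of the mass must remove a distant tail. That tail is visible at a coarse resolution, where only $\tilde O(d/m)$ nats of information are available in total.

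*Proof.* Choose an integer $J=O(\log(2/\beta))$ with $J\ge3$ and $2^J>1200J/\beta$. The *levels* are $m=1,2,4,\dots,2^{J-1}$.

**Step 1: each cut changes a tail.** If $0\le W<2^Ju$, then $W\le u+\sum_m mu\,\mathbf 1\{W\ge mu\}$. Hence

$$\mathbf EW\ge2u\quad\Rightarrow\quad \Pr(W\ge mu)\ge\frac1{Jm}\ \text{ for some level } m.\tag{3}$$

Consider a central cut. Write $\mu=\mu_{t-1}$, $\mu'=\mu_t$ and $\xi=g\cdot(X-p)$, regarding $g$ and $p$ as fixed. Then $|\xi|\le3$. Put $L=\mathbf E_\mu|\xi|$ and $L'=\mathbf E_{\mu'}|\xi|\ge\beta$.

Let $a=\mathbf E_\mu|g\cdot(X-c)|$. The positive part of $g\cdot(X-c)$ has mean $a/2$ under $\mu$, and $|g\cdot(p-c)|\le a/4$. Thus $\mathbf E_\mu\xi_+\ge a/4\ge L/5$.

We claim that there are a level $m$, a sign $\sigma$ and a number $u\ge L'/(400J)$ such that

$$\Pr(\sigma\xi\ge mu)\ge\frac1{Jm}\ \text{ under one of }\mu,\mu',\qquad \Pr\Big(\sigma\xi\ge\frac{mu}2\Big)\le\frac1{10Jm}\ \text{ under the other.}\tag{4}$$

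If $L'\ge40JL$, apply (3) to $-\xi$ under $\mu'$ with $u=L'/2$, and apply Markov's inequality under $\mu$. Otherwise apply (3) to $\xi_+$ under $\mu$ with $u=L'/(400J)$, and recall that $\xi<0$ under $\mu'$. This proves (4). We assign the cut to level $m$.

**Step 2: one potential per level.** For a positive definite matrix $Q$, let $I(\mu,Q)$ be the mutual information between $X\sim\mu$ and $Y=X+Q^{-1/2}Z$, where $Z$ is an independent standard Gaussian vector. Let $\mu^Q$ be the law of $Y$. If $Q$ is $\mathcal F_{t-1}$-measurable, the chain rule gives

$$I(\mu_{t-1},Q)-\mathbf E[I(\mu_t,Q)\mid\mathcal F_{t-1}]=\mathbf E\big[\mathrm{KL}(\mu_t^Q\,\|\,\mu_{t-1}^Q)\mid\mathcal F_{t-1}\big].\tag{5}$$

Each level keeps a matrix $Q_m$, initially $2^{-J}\mathrm{Id}$, so that $I(\mu_0,Q_m)\le1/m$. For a cut assigned to level $m$, put $\lambda^2=g^\top Q_m^{-1}g$. There are two cases.

*The cut is resolved: $\lambda\le mu/(4\sqrt J)$.* The variable $g\cdot(Y-p)$ equals $\xi$ plus Gaussian noise of variance $\lambda^2$. This noise exceeds $mu/2$ with probability at most $e^{-2J}\le1/(10Jm)$.

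By (4), the event $\{\sigma g\cdot(Y-p)\ge mu\}$ has probability at least $1/(2Jm)$ under one law and at most $1/(5Jm)$ under the other. Relative entropy dominates squared Hellinger distance, so the divergence in (5) is at least

$$\frac{(\sqrt{1/2}-\sqrt{1/5})^2}{Jm}\ge\frac1{15Jm}.\tag{6}$$

*The cut is unresolved: $\lambda>mu/(4\sqrt J)$.* After the step, replace $Q_m$ by $Q_m+gg^\top/\lambda^2$. This doubles the determinant. Since $\lambda\ge\beta/(1600J^{3/2})$, the number $R$ of such updates at one level satisfies

$$2^R\le\big(1+1600^2J^32^JR/\beta^2\big)^d .$$

Thus $R\le R_0$ for a deterministic $R_0=O(d\log(2d/\beta))$.

The update amounts to observing, in addition to $Y$, the variable $W+Z'$, where $W=\xi/\lambda$ and $Z'$ is a fresh standard Gaussian. The two observations are independent given $X$, so the information grows by at most $I(W;W+Z')$, computed under $\mu'$.

To bound this, let $\pi$ be the mixture of $N(0,1)$ and the standard Laplace law in which the latter has weight $2^{-J}$. Comparing with each component separately gives

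$$\mathrm{KL}(N(w,1)\,\|\,\pi)\le\min\{w^2/2+2^{1-J},\ J+|w|\}\le(J+1)|w|+2^{1-J}.$$

We have $I(W;W+Z')\le\mathbf E\,\mathrm{KL}(N(W,1)\|\pi)$ and $\mathbf E_{\mu'}|W|=L'/\lambda\le1600J^{3/2}/m$. The information therefore grows by $O(J^{5/2}/m)$.

**Step 3: summation.** Sum (5) over any finite horizon, include the increases caused by the updates, and use $I\ge0$. By (6), the expected number of resolved cuts at level $m$ is at most

$$15Jm\Big(\frac1m+R_0\cdot O(J^{5/2}/m)\Big)=O(R_0J^{7/2}).$$

Adding the unresolved cuts and summing over the $J$ levels proves the theorem. ∎

### 3.3 Random Probes

We query a random point of the core rather than the mean itself. A set that is likely to accept this point must contain a whole ellipsoid. Put $b=\sqrt{2\log(100/\delta)}$.

**Lemma 5.** *Let $\mu$ be a law on $\mathbb B$ with a density and mean $c$. There are an invertible matrix $A$ and a random point $p\in\mathcal C(\mu)$, called a probe, with the following properties.*

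1. *$\mathbf E_\mu|A(X-c)|=d$.*
2. *If $K$ is closed and convex and $\Pr(p\notin K+\delta\mathbb B)\le1/10$, then $K+2\delta\mathbb B$ contains $\{x:|A(x-c)|\le1/(4b)\}$.*

*Proof.* Let $A$ minimize $\mathbf E|A(X-c)|-\log|\det A|$. A minimizer exists because the first term is a norm on matrices. With $V=A(X-c)$, the first-order condition reads

$$\mathbf E\big[VV^\top/|V|\big]=\mathrm{Id}.\tag{7}$$

Taking traces gives the first claim.

Draw a standard Gaussian vector $z$. With $\mathrm{clip}$ denoting projection onto $[-1,1]$, set

$$p=c+\frac14\,\mathbf E_\mu\Big[(X-c)\,\mathrm{clip}\Big(\frac{z\cdot V}{b|V|}\Big)\Big].$$

Without the clipping, (7) would make this equal to $p'=c+A^{-1}z/(4b)$. For fixed $V$ the ratio $z\cdot V/|V|$ is standard Gaussian, so $\mathbf E_z|p-p'|\le e^{-b^2/2}=\delta/100$. Under the hypothesis of the second claim, $p'\in K+2\delta\mathbb B$ with probability at least $0.89$.

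Suppose a point of the ellipsoid lay outside $K+2\delta\mathbb B$. A separating halfspace would then contain $p'$ with probability at least $\Pr(N(0,1)\ge1)>0.15$, which is a contradiction. ∎

## 4. Algorithms & Analysis

### 4.1 Averaged Posterior Cuts

The exponent comes from the following balance. In the norm of Lemma 5, the hidden point is at distance about $d$, and probes certify a ball of radius about $1$. The posterior means form a martingale, so over $T$ passes they typically move $d/\sqrt T$ per pass. We will arrange that each set misses the mean for only a few passes. Averaging dilutes the resulting error to about $d/T^{3/2}$, which the certified balls absorb once $T\approx d^{2/3}$.

With a sufficiently large absolute constant $C$, set

$$k=\lceil4\log(40n)\rceil,\qquad M=20nk,\qquad \nu=\lceil\log_2(2/\delta)\rceil,$$

$$h=\lceil C(d\nu b)^{2/3}\rceil,\qquad H=hM,\qquad N=2\nu H,\qquad D=h/(24b).$$

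Thus $N=O(nd^{2/3}\Lambda^3)$.

> **Algorithm 1.** Every query uses a fresh probe for the current posterior of $X$.
>
> For rounds $t=1,\dots,N$:
>
> 1. While there is an index $i$ whose query would be cut with conditional probability greater than $n/N$, make that query.
> 2. Record the posterior mean $c_t$ and the norm $\|x\|_t=|A_tx|$ given by Lemma 5.
> 3. Query a uniformly random index.
>
> Call a pair $s<t$ *calm* if $t>s+M$ and $\|c_t-c_r\|_s\le D$ for all $r\in[t-M,t]$.
>
> *Keep* round $t$ if at most $H/4$ of the pairs $(s,t)$ are not calm.
>
> Give the $j$-th kept round a weight proportional to $(1+1/H)^j$, and return the weighted mean $\bar x$ of the kept $c_t$.

### 4.2 Analysis

**Lemma 6.** *The expected number of queries is $O\big(N+(N/n)\,d\Lambda^6\big)$.*

*Proof.* By (2), every cut is a central cut with $\beta=\rho/2$. Theorem 4 bounds their expected number by $O(d\Lambda^6)$. Each query in step 1 produces a cut with conditional probability greater than $n/N$, and step 3 makes $N$ queries. ∎

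Call round $t$ *bad for $i$* if the probe of step 3 falls outside $K_i+\delta\mathbb B$ with probability greater than $1/10$. Here the instance and the past are held fixed. Otherwise the round is *good for $i$*, and Lemma 5 gives

$$\{x:\|x-c_t\|_t\le1/(4b)\}\subseteq K_i+2\delta\mathbb B.\tag{8}$$

**Lemma 7.** *With probability at least $0.95$, every $i$ has fewer than $M$ bad rounds.*

*Proof.* Let $Y_i$ count the rounds in which step 3 selects $i$ and is answered by a cut. Because of step 1, each round contributes to $Y_i$ with probability at most $1/N$, given the observed past. Hence

$$\Pr(Y_i\ge k)\le\binom Nk N^{-k}\le\frac1{k!}\le e^{-k/4}.$$

Now condition on the instance as well. Whether a round is bad is determined before step 3. By (2), a bad round contributes to $Y_i$ with conditional probability at least $1/(10n)$. Chernoff's bound, applied to the first $M$ bad rounds, gives

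$$\Pr(\text{at least $M$ bad rounds and }Y_i<k)\le e^{-k/4}.$$

Since $2ne^{-k/4}\le1/20$, a union bound finishes the proof. ∎

**Lemma 8.** *With probability at least $0.95$, at least $N/2$ rounds are kept.*

*Proof.* Fix $s$ and condition on the history up to step 2 of round $s$. The process $A_s(c_t-c_s)$, $t\ge s$, is a martingale. Its expected norm is at most $d$ by Lemma 5.

Starting from $s$, declare a *stop* whenever the mean has moved by at least $D/2$ in $\|\cdot\|_s$ since the previous stop. Sample the martingale at the stops, truncated at $N$, and apply Lemma 10 of the appendix with $q=1920d\nu$. Except with probability $3d/q$, there are at most $4q^2/D^2$ stops.

If $t>s+M$ and there is no stop in $(t-M,t]$, then $(s,t)$ is calm. The expected number of $t$ for which $(s,t)$ is not calm is therefore at most

$$M\Big(1+\frac{4q^2}{D^2}\Big)+\frac{3dN}q=\frac Hh\Big(1+\frac{(48qb)^2}{h^2}\Big)+\frac H{320}\le\frac H{160},$$

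by the choice of $h$. Sum over $s$ and apply Markov's inequality. With probability at least $0.95$, at most $NH/8$ pairs are not calm. Each discarded round accounts for more than $H/4$ of them. ∎

**Lemma 9.** *On the events of Lemmas 7 and 8, $\operatorname{dist}(\bar x,K_i)\le4\delta$ for every $i$.*

*Proof.* Fix $i$ and write $\bar x=\sum_t\alpha_tc_t$, summing over kept rounds. Call the first $H$ kept rounds *early*. At least $\nu H$ rounds are kept, so the early rounds have total weight at most $2^{1-\nu}\le\delta$.

Let $t$ be a bad kept round that is not early. There are fewer than $M$ bad rounds, so some round $r\in[t-M,t]$ is good. Among the $H$ kept rounds preceding $t$, at most $H/4$ fail to be calm with $t$, and fewer than $M\le H/4$ are bad. Let $S_t$ consist of the others, so that $|S_t|\ge H/2$. Then

$$\alpha_tc_t=\alpha_tc_r+\sum_{s\in S_t}\alpha_se_{s,t},\qquad e_{s,t}=\frac{\alpha_t}{\alpha_s|S_t|}(c_t-c_r).$$

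Since $\alpha_t/\alpha_s\le(1+1/H)^H<3$, we have $\|e_{s,t}\|_s\le6D/H$.

Make this substitution for every such $t$. A good kept round $s$ receives a total shift $e_s=\sum_te_{s,t}$ with

$$\|e_s\|_s\le\frac{6MD}H=\frac1{4b}.$$

By (8), all the points $c_s+e_s$ and $c_r$ lie in the convex set $K_i+2\delta\mathbb B$.

Only the bad early rounds remain. Replacing their means by the mean of any good round moves $\bar x$ by at most $2\delta$. The result is a convex combination of points of $K_i+2\delta\mathbb B$. ∎

*Proof of Theorem 3.* Stop the algorithm once it exceeds twenty times the bound of Lemma 6. With probability at least $0.85$ it finishes in time and Lemma 9 applies. After rounding, the output is within $5\delta\le\rho$ of every $K_i$. The prior was arbitrary, so the reduction of Section 3.1 completes the proof. ∎

### 4.3 From Sets to Risks

*Proof of Theorem 1.* Split the losses into $d$ groups of size at most $\lceil n/d\rceil$. Let $F_j$ be the sum of $f_i/n$ over group $j$. Summing oracle answers gives a $\gamma$-oracle for $F_j$. Put $\eta=\epsilon/10$ and $r=\eta/(10d)$. For a level $U\in[0,2]$, define the following subsets of $\mathbb R^{2d}$:

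$$K_j=\Big\{(w,v):\ w\in\mathbb B,\ \ \textstyle\sum_lv_l\le U,\ \ F_j(w)\le(1+\gamma)v_j\Big\}.$$

We answer a query $(j,(w,v))$ as follows. If one of the first two constraints fails, we cut with it. Otherwise we obtain a minorant $\ell$ of $F_j$ at $w$. We accept if $\ell(w)\le v_j$, and otherwise cut with the inequality $\ell(w')\le v'_j$. Acceptance implies membership in $K_j$.

Suppose $U\ge\mathcal R^*+\eta$, and let $w^*$ minimize $\mathcal R$. Consider the ball of radius $r$ centred at $\big((1-r)w^*,(F_j(w^*)+3r)_j\big)$. It lies in the ball of radius $3$ about the origin, and all its points satisfy

$$w\in\mathbb B,\qquad F_j(w)\le v_j,\qquad \textstyle\sum_lv_l\le\mathcal R^*+4dr\le U.$$

All our cuts are therefore legal for this ball. After rescaling by $3$, Theorem 3 returns, with probability at least $2/3$, a point $(w,v)$ within distance $r$ of each $K_j$.

Let $\hat w$ be the projection of $w$ onto $\mathbb B$. Then $F_j(\hat w)\le(1+\gamma)v_j+3r$ and $\sum_jv_j\le U+r\sqrt d$. Hence

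$$\mathcal R(\hat w)\le(1+\gamma)U+\eta.\tag{9}$$

One more pass gives an estimate $\hat{\mathcal R}$ between $\mathcal R(\hat w)/(1+\gamma)$ and $\mathcal R(\hat w)$. Declare success if $\hat{\mathcal R}\le(1+\gamma)U+\eta$. This happens whenever (9) holds. At any level $U$, declared success implies $\mathcal R(\hat w)\le(1+\gamma)^2U+2\eta$.

Now bisect $[0,2]$ down to width $\eta$, moving the upper end on success and the lower end on failure. Any point of $\mathbb B$ serves for the initial upper end. Try each level $O(\log(1/\epsilon))$ times. With probability at least $2/3$, no tested level $U\ge\mathcal R^*+\eta$ fails. The final upper end is then at most $\mathcal R^*+2\eta$, and its point satisfies (1).

There are $O(\log^2(1/\epsilon))$ runs. Each makes $O(d^{5/3}\log^9(nd/\epsilon))$ group queries, and a group query costs at most $\lceil n/d\rceil$ oracle calls. ∎

Theorem 2 shows that this rate cannot be improved for any fixed $\gamma>0$. Its proof is in Appendix A.2.

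## 5. Conclusion

Access to individual examples saves a polynomial factor in high-accuracy convex risk minimization as soon as there are as many examples as parameters. Neither smoothness nor strong convexity is needed. For oracles with a fixed relative error, $d^{2/3}$ passes are necessary and sufficient up to logarithms.

We do not determine the exponent for exact oracles at $n=d$. We also leave open whether Theorem 1 can be achieved in polynomial time.

## A. Appendix

### A.1 Proofs

The following is Burkholder's weak-type inequality. We include the proof because we use it for vectors.

**Lemma 10.** *Let $V_0=0,V_1,\dots,V_m$ be a bounded martingale in $\mathbb R^d$ with $\mathbf E|V_m|\le a$. Put $S_j^2=\sum_{l\le j}|V_l-V_{l-1}|^2$. Then $\Pr(S_m>q)\le3a/q$ for all $q>0$.*

*Proof.* Set $V_{m+1}=V_m$. Let $\tau$ be the first index with $|V_\tau|>q$, or $m+1$ if there is none. Doob's inequality gives $\Pr(\tau\le m)\le a/q$. Expanding squares gives

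$$S_{\tau-1}^2+|V_{\tau-1}|^2=2V_{\tau-1}\cdot V_\tau-2\sum_{l\le\tau}V_{l-1}\cdot(V_l-V_{l-1}).$$

The last sum has mean zero and $|V_{\tau-1}|\le q$, so $\mathbf ES_{\tau-1}^2\le2qa$. Hence $\Pr(S_{\tau-1}>q)\le2a/q$, and the two bounds add up to the claim. ∎

### A.2 Optimality of the Rate

We prove Theorem 2 separately for the two terms in the maximum, using one construction. A chain of $T$ linear functions is hidden among the losses. A wall common to all losses conceals each link until its predecessor has been found.

**Parameters.** Let $\theta=C_0\sqrt{(\log n)/d}$ for a large absolute constant $C_0$.

- *Approximate case*, $T=\lfloor c(\gamma d/\log^2n)^{2/3}\rfloor$. Put $\omega=0$, $r=\theta\sqrt T$, $a=\log(1+\gamma)/r$ and $t_0=\log(120nd^2)/a$. Let $\psi(t)=a^{-1}\log(1+e^{a(t-t_0)})$.
- *Exact case*, $T=\lfloor c(d/\log n)^{1/2}\rfloor$. Put $\omega=\theta$ and $r=t_0=0$. Let $\psi(t)=\max(t,0)$.

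For $c$ small enough and $T\ge1$, both cases satisfy

$$T\le d/2,\qquad T^{3/2}\le d,\qquad\theta\sqrt T\le\tfrac14,\qquad2\theta(t_0+\omega T)\le\tfrac1{2T}.\tag{10}$$

In both cases $\psi$ is convex, nondecreasing and $1$-Lipschitz, and

$$\psi(t)\ge(t-t_0)_+,\qquad\psi(t-r)\ge\frac{\psi(t)}{1+\gamma},\qquad\psi(0)\le\frac1{120nd}.\tag{11}$$

In the approximate case, the second inequality holds because $\log\psi$ is $a$-Lipschitz. The third holds because $\psi(0)\le e^{-at_0}/a$, and $1/a\le t_0\le d$ by (10).

**The losses.** We work on $\sqrt T\,\mathbb B$ and rescale at the end. Draw a uniformly random orthonormal system $u_1,\dots,u_T$ and independent uniform indices $\iota_1,\dots,\iota_T\in\{1,\dots,n\}$. Put $z_0=0$, $z_s=u_1+\dots+u_s$, $y_0(x)=1$ and $y_s(x)=u_s\cdot x$. Define

$$P_k=\operatorname{conv}\bigcup_{0\le s\le k}\big(z_s+\omega(T-s)\mathbb B\big),\qquad D_k(x)=\operatorname{dist}(x,P_k),$$

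$$\lambda_s(x)=y_{s-1}(x)-y_s(x)-\frac1{2T},\qquad f_i(x)=\max\Big\{\psi(D_T(x)),\ \max_{s:\,\iota_s=i}\lambda_s(x)\Big\}.$$

These losses are convex and nonnegative. At $z_T$ every loss equals $\psi(0)$. On the other hand, $\sum_s\lambda_s(x)=\frac12-y_T(x)$, so

$$y_T(x)\le\tfrac14\quad\Rightarrow\quad\frac1n\sum_if_i(x)\ge\frac1{4nT}.\tag{12}$$

**A simulated oracle.** The simulator keeps a count $k$ of revealed links, initially $0$. On a query $(i,x)$, let $v$ be the unit vector pointing from the projection of $x$ onto $P_k$ towards $x$, with $v=0$ if $x\in P_k$. Define the affine function

$$m(x')=v\cdot x'-\max_{z\in P_k}v\cdot z-r,$$

so that $m(x)=D_k(x)-r$. The candidate answers are a tangent of $\psi\circ m$ at $x$ and the links $\lambda_s$ with $s\le k+1$ and $\iota_s=i$. The simulator returns a candidate that is largest at $x$. It then increases $k$ if $k<T$ and $\iota_{k+1}=i$.

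Consider an algorithm that makes at most $nT/200$ queries. Given the simulated past and $u_1,\dots,u_k$, the remaining vectors form a uniform orthonormal system in a subspace of dimension at least $d/2$.

Let $x^\perp$ be the projection of $x$ onto this subspace. Let $\mathcal E$ be the event that, at every query and at the output,

$$|u_s\cdot x|\le\theta|x^\perp|\quad\text{and}\quad|v\cdot(z_s-z_k)|\le\theta\sqrt{s-k}\,|v|\qquad\text{for all }s>k.\tag{13}$$

By concentration on the sphere, each inequality fails with probability at most $2e^{-d\theta^2/4}$. For large $C_0$, a union bound gives $\Pr(\mathcal E)\ge0.99$.

**The answers are legal on $\mathcal E$.** In both cases $\theta\sqrt{s-k}\le\omega(s-k)+r$. Thus (13) gives

$$\max_{z\in P_T}v\cdot z\le\max_{z\in P_k}v\cdot z+r,$$

and so $m\le D_T$ everywhere. Every candidate is therefore a minorant of $f_i$.

Next, $D_T\le D_k$ and $|x^\perp|\le D_k(x)+\omega T$. For $s\ge k+2$, inequalities (10), (11) and (13) give

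$$\lambda_s(x)\le2\theta\big(D_k(x)+\omega T\big)-\frac1{2T}\le2\theta\big(D_k(x)-t_0\big)\le\psi(D_k(x)).$$

Hence $f_i(x)$ is at most the maximum of $\psi(D_k(x))$ and the candidate links. By (11), the tangent has value at least $\psi(D_k(x))/(1+\gamma)$ at $x$. The answer is therefore legal.

The real oracle returns the simulated answer whenever that answer is legal, and a true tangent otherwise. On $\mathcal E$ the two interactions coincide.

**The chain is rarely completed.** When link $k+1$ becomes the next to be revealed, $\iota_{k+1}$ is uniform and independent of the simulated past. The link is revealed within the next $n/100$ queries with probability at most $1/100$.

Revealing all $T$ links in $nT/200$ queries requires at least $T/2$ such short waits. By Markov's inequality this has probability at most $1/50$.

With probability at least $0.97$, therefore, $\mathcal E$ holds and $u_T$ is still hidden at the end. The output then satisfies $y_T\le\theta\sqrt T\le1/4$, and (12) applies.

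Finally, substitute $x=\sqrt T\,w$ and divide the losses by $3\sqrt T$. They become $1$-Lipschitz maps from $\mathbb B$ to $[0,1]$, and

$$\mathcal R(\hat w)\ge\frac1{12nT^{3/2}}\ge\frac1{12nd}>\frac4{120nd}+\frac1{30nd}\ge(1+\gamma)^2\mathcal R^*+\epsilon .$$

By averaging, there is a fixed instance on which the algorithm violates (1) with probability at least $0.97$. ∎
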